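\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newcommand{\Rev}{\mathit{Rev}}

\title{Extending the Information Diffusion Mechanism\\ to Multiple Units with Public Demand Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers the sale of $k$ identical units in a social network where buyers join only by invitation. For one unit, the information diffusion mechanism (IDM) is individually rational and incentive compatible, avoids deficits, and earns at least the revenue of the Vickrey-Clarke-Groves (VCG) mechanism on the network. We extend this theorem to every $k$ and every network, for buyers who have one private value per unit and a public demand size. This includes unit demand, where an earlier generalization of IDM turned out to be manipulable. Our mechanism is deterministic, needs no prior information, and coincides with IDM for $k=1$ up to ties. At every profile it earns at least as much as any efficient, individually rational and incentive compatible mechanism. It also earns at least as much as VCG run among the entire branches of the network. If demand sizes are private, we show that this last guarantee is unattainable, even with two units and randomization.
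\end{abstract}

\section{Introduction}
An auction can only sell to those who have heard of it, and in a social network the people able to spread the news are competing buyers. Li, Hao, Zhao and Zhou \cite{li17} modeled this conflict and resolved it for one item. Their information diffusion mechanism (IDM) makes truthful bidding and full diffusion a dominant strategy, and it is individually rational and free of deficit. Its revenue is at least that of the VCG mechanism \cite{vickrey,clarke,groves} on the whole network. Its revenue and welfare are also at least those of VCG among the seller's neighbors. Later single-item mechanisms raised the revenue further \cite{li19}.

Carrying this theorem over to several units has been difficult, even when each buyer wants only one. The generalized IDM \cite{zhao18} was shown to be manipulable in \cite{takanashi}, and the distance-based mechanism DNA-MU \cite{kawasaki} was shown to be manipulable in \cite{liu}. In both, a buyer can hide a neighbor and thereby change what the buyers ahead of her take.

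Incentive compatible multi-unit mechanisms are now known, with other guarantees. The layer-based mechanism \cite{liu} allows private diminishing marginal values and does at least as well as VCG among the seller's neighbors, given a prior bound on the branching of the network. MUDAN \cite{fang} restricts competition to a gradually explored part of the network. Guo et al.\ \cite{guo} repair DNA-MU without a deficit. They also find the revenue-maximizing payments for the efficient allocation, called VCG-RM, but efficiency is incompatible with budget balance \cite{takanashi}. Other work leaves diffusion to intermediaries who do not bid \cite{li22}, or randomizes in pursuit of approximate efficiency \cite{zhang26}. To our knowledge, when the buyers themselves diffuse, no deficit-free and incentive compatible multi-unit mechanism has been shown to match the revenue of VCG on the network at every profile.

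We recover the whole theorem of \cite{li17} for any number of identical units. Each buyer has one private value per unit, up to a public demand size. Our results are the following.
\begin{itemize}
\item We construct the \emph{slot routing mechanism} (SRM). It is deterministic, runs in polynomial time, and is non-wasteful, individually rational and incentive compatible on every network (Theorem~\ref{thm:ic}).
\item At every profile, SRM earns at least the revenue of VCG among entire branches, which is at least the revenue of VCG on the network and of VCG among the seller's neighbors. SRM also earns at least as much as every efficient, individually rational and incentive compatible mechanism, VCG-RM included (Theorem~\ref{thm:rev}).
\item Each unit goes to an efficient winner or to one of her critical nodes, and welfare is at least the optimum among the seller's neighbors. For one unit and distinct bids, SRM is IDM (Theorem~\ref{thm:welfare}).
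\item If demand sizes are private, no individually rational and incentive compatible mechanism guarantees the revenue of VCG among branches. This holds for two units and for measurable randomized mechanisms (Theorem~\ref{thm:private}).
\end{itemize}

We keep the idea of resale along critical nodes from \cite{li17,zhao18}. The new part is the rule that decides which descendant loses a unit when an intermediate buyer keeps it. This rule rests on an order of the subtrees that no member of a subtree can use her invitations to alter in her own favor.

We begin with the model and the VCG benchmarks. We then define and analyze SRM, and end with the impossibility result and some open questions.

\section{The Model}
A seller $s$ has $k\ge1$ identical units. The buyers are identified with distinct positive integers. Buyer $i$ has a private set of neighbors $r_i$, a private valuation $v_i\ge0$ and a \emph{demand size} $D_i\in\{1,\dots,k\}$. If she receives $x$ units and pays $p$, her utility is $v_i\min(x,D_i)-p$. Except in Section~\ref{sec:private}, demand sizes are \emph{public}: the mechanism observes $D_i$ when $i$ joins. Unit demand means that all $D_i$ equal $1$. The neighbor relation need not be symmetric.

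An action of $i$ is either $null$ or a pair $(v_i',r_i')$, consisting of a reported valuation and a set $r_i'\subseteq r_i$ of neighbors whom she invites. The seller invites all her neighbors. The set $P$ of \emph{participants} consists of the non-null buyers reached from $s$ by a path of invitations. A mechanism sees only the participants, allocates at most $k$ units among them, and sets their payments, which may be negative. Its \emph{revenue} is the sum of the payments.

\begin{defn}
A mechanism is \emph{individually rational} (IR) if a buyer who reports her true valuation never has negative utility, whomever she invites. It is \emph{incentive compatible} (IC) if $(v_i,r_i)$ is a dominant action. It is \emph{weakly budget balanced} if its revenue is never negative, and \emph{efficient} if it maximizes the reported welfare of the participants. It is \emph{non-wasteful} if it allocates $\min(k,\sum_{i\in P}D_i)$ units, at most $D_i$ to each $i$.
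\end{defn}

These properties are required on all networks, so every non-null action is the truthful action of some type.

\begin{defn}
A participant $i$ is a \emph{critical node} of a participant $j\ne i$ if every invitation path from $s$ to $j$ contains $i$. The set $d_i$ consists of $i$ and the participants of whom she is a critical node.
\end{defn}

The sets $d_i$ are the subtrees of the dominator tree of the invitation graph, rooted at $s$. The words \emph{parent} and \emph{child} always refer to this tree. A child $b$ of $s$ is a \emph{head}, and $d_b$ is a \emph{branch}. Every participating neighbor of $s$ is a head. The \emph{blocks} of a buyer $i$ are the sets $d_j$ for her children $j$. They partition $d_i\setminus\{i\}$.

\begin{lemma}\label{lem:tree}
(a) Every inviter of a member of $d_i\setminus\{i\}$ belongs to $d_i$.

Now let a participant $z$ withdraw some invitations, and let $i$ be $z$ or a critical node of $z$.

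(b) The tree path from $s$ to $z$ and the set $P\setminus d_i$ do not change.

(c) Two remaining participants who shared a block of $i$ still share one.
\end{lemma}
\begin{proof}
(a) An inviter outside $d_i$ is reached by a path that avoids $i$, and this path extends to the invitee.

(b) Simple paths from $s$ to $z$ do not use the invitations of $z$. A path from $s$ that avoids $i$ does not contain $z$, so it does not use them either.

(c) Suppose both were in $d_j$ for a child $j$ of $i$. Withdrawal creates no paths. Hence both are still in $d_j$, and $i$ is still a critical node of $j$. So the new $d_j$ lies within one block of $i$.
\end{proof}

We represent participant $i$ by $D_i$ \emph{bids} $i^1\succ\dots\succ i^{D_i}$, each of value $v_i'$. The strict order $\succ$ ranks bids by value and breaks ties between buyers by their numbers. Thus the bids of one buyer are consecutive, and for any other bid $x$ we may write $i\succ x$ or $x\succ i$. We add $k+1$ dummy bids of value zero, ranked last. In arithmetic expressions a bid stands for its value.

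Let $T$ be the set of non-dummy bids among the $k$ highest. It describes an efficient allocation. Bids outside the $k$ highest are called \emph{losing}. For a participant $i$, we use the following notation.
\begin{itemize}
\item $n_i$ is the number of her own bids in $T$, and $q_i$ is the number of bids in $T$ made by members of $d_i$.
\item $O_i$ consists of the dummy bids and the bids made outside $d_i$.
\item $c_i^1\prec\dots\prec c_i^k$ are the $k$ highest bids of $O_i$.
\end{itemize}
The $k$ highest bids overall include exactly the $k-q_i$ highest of $O_i$. Hence $c_i^1,\dots,c_i^{q_i}$ are the $q_i$ highest losing bids of $O_i$. Since exactly $k-l$ bids of $O_i$ rank above $c_i^l$,
\begin{equation}\label{eq:quota}
l\le q_i\iff c_i^l\text{ is losing}\iff\text{at least $l$ bids from $d_i$ rank above }c_i^l .
\end{equation}

\section{VCG Benchmarks in Social Networks}
There are three natural ways to apply VCG to a network. The first runs the ordinary auction among the seller's participating neighbors, with revenue $\Rev^{loc}\ge0$. The second is the network VCG of \cite{li17}, with revenue $\Rev^{vcg}$. It allocates efficiently and leaves each participant $i$ the utility $W-W_{-i}$, where $W$ and $W_{-i}$ are the optimal welfare of $P$ and of $P\setminus d_i$. The third treats each branch as a single bidder, in the spirit of the groupwise payments of Jeong and Lee \cite{jeong}. Its revenue is
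\[
\Rev^{br}=\sum_{b\text{ a head}}\ \sum_{l=1}^{q_b}c_b^l .
\]
For $k=1$ this is exactly the revenue of IDM. It is the largest of the three.

\begin{prop}\label{prop:br}
At every profile, $\Rev^{br}\ge\Rev^{vcg}$ and $\Rev^{br}\ge\Rev^{loc}$.
\end{prop}
\begin{proof}
For a head $b$, the difference $W-W_{-b}$ is the value of the bids of $T$ in $d_b$ minus $\sum_{l\le q_b}c_b^l$. Therefore
\[
\Rev^{br}=W-\sum_{b\text{ a head}}(W-W_{-b})\ge W-\sum_{i\in P}(W-W_{-i})=\Rev^{vcg}.
\]

For the second claim, fix $\rho\ge0$. Let $N_b$ count the bids of value above $\rho$ in branch $b$, and put $N=\sum_bN_b$. We count the pairs $(b,l)$ with $l\le q_b$ and $c_b^l>\rho$. If $N\le k$ there are none, because no losing bid exceeds $\rho$. Let $N>k$. Then $c_b^l>\rho$ exactly when $l>k-(N-N_b)$, and $k-(N-N_b)\le q_b$. So the count is
\[
k-\sum_b\bigl(k-(N-N_b)\bigr)^+ .
\]
The count is thus nondecreasing in each $N_b$, and its integral over $\rho$ is $\Rev^{br}$. Deleting all bids except those of the seller's neighbors can only lower each $N_b$, and turns the integral into $\Rev^{loc}$.
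\end{proof}

Network VCG does not have the best payments for the efficient allocation. Let $\theta_i^1\prec\dots\prec\theta_i^k$ be the $k$ highest bids not made by $i$, and define
\[
\Rev^{\mathit{eff}}=\sum_{i\in P}\sum_{l=1}^{D_i}c_i^l-\sum_{i^l\notin T}\theta_i^l ,
\]
where the last sum runs over non-dummy bids. For unit demand this is the revenue of VCG-RM, and the next proposition is then due to Guo et al.\ \cite{guo}.

\begin{prop}\label{prop:eff}
Every efficient, IR and IC mechanism has revenue at most $\Rev^{\mathit{eff}}$.
\end{prop}
\begin{proof}
Fix all invitations and the other buyers' reports. By efficiency and the envelope formula \cite{myerson}, the truthful utility of $i$ at valuation $v$ is
\[
U(v)=U(0)+\sum_{l\le D_i}(v-\theta_i^l)^+ .
\]
If she invites nobody, the same formula holds with $c_i^l$ in place of $\theta_i^l$, and its constant term is nonnegative by IR. So IC gives $U(v)\ge\sum_{l\le D_i}(v-c_i^l)^+$. Taking $v$ large yields $U(0)\ge\sum_{l\le D_i}(\theta_i^l-c_i^l)$. Hence
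\[
U(v_i')\ge\sum_{l\le D_i}\bigl(\max(v_i',\theta_i^l)-c_i^l\bigr).
\]
The maximum equals $v_i'$ if $i^l\in T$ and $\theta_i^l$ otherwise. Revenue is $W$ minus the sum of the utilities, and the bound follows.
\end{proof}

\section{Slot Routing Mechanism}
We would like each subtree $d_i$ to buy $q_i$ units at the prices $c_i^1,\dots,c_i^{q_i}$, with buyer $i$ either keeping or reselling them. These are the prices at which $d_i$ would clinch units in Ausubel's auction \cite{ausubel}. When $i$ keeps a unit that the efficient allocation would not give her, one of her blocks must go without. We choose this block by means of an order on the blocks.

Ordering the children by their numbers is not enough. A buyer invited from two blocks of $i$ can form a block of her own, and she joins one of the two when the other withdraws its invitation. A block could thereby change the set of buyers ahead of it. The following order removes this possibility. It is related to low-high orders of dominator trees \cite{gt} and to embeddings that place each vertex at an average of its neighbors \cite{llw}, although we use no results about either.

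\begin{defn}[Block order]
Let $K$ be a nonempty union of blocks of a buyer $i$. An \emph{entry} of $K$ is a member invited from outside $K$. A \emph{$K$-walk} is a sequence $(x_0,\dots,x_m)$ in $K$, with $m\ge0$, in which each term invites the next, $x_0$ is an entry, and no later term is an entry. Its weight is $\prod_{t<m}(x_t+1)^{-2}$. Let $A(y)$ be the total weight of the $K$-walks ending at $y$. Let $B(y)$ be the same sum with each weight multiplied by the number $x_0$, and put $h_K(y)=B(y)/A(y)$.

To \emph{sort} $K$, stop if it is a single block. Otherwise split it into the level sets of $h_K$, arrange them by increasing value, and sort each of them. The \emph{block order} of $i$ results from sorting $d_i\setminus\{i\}$. For a child $j$ of $i$, the set $E_j$ consists of $i$ and the members of the blocks that precede $d_j$.
\end{defn}

\begin{lemma}\label{lem:order}
The block order is well defined and computable in polynomial time. The set $E_j$ does not change when a member of $d_j$ withdraws invitations.
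\end{lemma}
\begin{proof}
The sums converge because $\sum_{x\ge1}(x+1)^{-2}<1$. Any path from $s$ to $y\in K$, taken from its last entry onward, is a $K$-walk, so $A(y)>0$. At an entry $u$ we have $A(u)=1$ and $B(u)=u$. At any other $y$,
\[
(A,B)(y)=\sum_{x\text{ invites }y}(x+1)^{-2}\,(A,B)(x).
\]
The coefficients on the right sum to less than one. So this rational linear system has a unique solution, which can be found in polynomial time.

Let $d_j\subseteq K$ be a block. By Lemma~\ref{lem:tree}(a), no member of $d_j\setminus\{j\}$ is an entry, and a walk can enter $d_j$ only at $j$. Define $A^\circ$ and $B^\circ$ like $A$ and $B$, using only the $K$-walks in which $j$ does not occur before the last term. Such walks stay in $(K\setminus d_j)\cup\{j\}$. Moreover $A^\circ$ is positive on this set, since each of its members is reached from $s$ without passing through $j$ earlier. Splitting a walk at its first visit to $j$ gives
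\begin{equation}\label{eq:split}
(A,B)(y)=
\begin{cases}
\gamma(y)\,(A^\circ,B^\circ)(j) & \text{if }y\in d_j,\\
(A^\circ,B^\circ)(y)+\gamma(y)\,(A^\circ,B^\circ)(j) & \text{if }y\in K\setminus d_j,
\end{cases}
\end{equation}
where $\gamma(y)\ge0$ is the total weight of the continuations from $j$ to $y$.

By the first line, $h_K$ is constant on each block, so its level sets are unions of blocks. Every entry is a child of $i$. If $K$ has only one entry $u$, then every path from $s$ into $K$ contains $u$, and so $K=d_u$. A set with several blocks therefore has several entries, and $h_K$ takes different values on them. Thus every split is proper, and there are fewer splits than blocks.

Now let $z\in d_j$ withdraw invitations, and follow the set $K$ that contains $d_j$ through the sorting, before and after the withdrawal. We show by induction that $K\setminus d_j$ is the same in both runs. At the start this follows from Lemma~\ref{lem:tree}(b), applied to $i$ and to $j$.

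Suppose it holds for the current $K$. If $K\setminus d_j$ is empty, both runs stop. Otherwise the entries of $K$ agree in the two runs, since the participants outside $K$ and their invitations agree. The values of $A^\circ$ and $B^\circ$ also agree, because they use no invitation sent from $d_j$. By \eqref{eq:split}, for $y\in K\setminus d_j$ the difference $h_K(y)-h_K(j)$ has the same sign as
\[
\frac{B^\circ(y)}{A^\circ(y)}-\frac{B^\circ(j)}{A^\circ(j)} ,
\]
and one vanishes exactly when the other does. Hence the same members of $K\setminus d_j$ are placed before $j$, and the same ones remain in her level set. This completes the induction and shows that $E_j$ is unchanged.
\end{proof}

We give each participant $i$ the \emph{slots} $(i,1),\dots,(i,k)$. Slot $(i,l)$ stands for the $l$-th unit bought by $d_i$, and its \emph{price} is $c_i^l$. The next definition says from which slot of the parent that unit comes.

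\begin{defn}[Slot map]
Let $j$ be a child of a buyer $i$. Let $e_j(m)$ count the bids among $c_j^m,\dots,c_j^k$ that are made by members of $E_j$, so that $e_j(k+1)=0$. For $1\le m\le k$, put
\[
\sigma_j(m)=
\begin{cases}
e_j(m) & \text{if $c_j^m$ is made by a member of $E_j$},\\
e_j(m)+m & \text{otherwise}.
\end{cases}
\]
\end{defn}

\begin{lemma}\label{lem:slots}
(a) The map $\sigma_j$ is a permutation of $\{1,\dots,k\}$, and $c_j^m\succeq c_i^{\sigma_j(m)}$.

(b) The map $(j,m)\mapsto\sigma_j(m)$ is a bijection from the pairs with $j$ a child of $i$ and $m\le q_j$ onto $\{n_i+1,\dots,q_i\}$.
\end{lemma}
\begin{proof}
We claim that for $0\le m\le k$,
\begin{equation}\label{eq:interval}
\{\sigma_j(1),\dots,\sigma_j(m)\}=\{e_j(m+1)+1,\dots,e_j(m+1)+m\}.
\end{equation}
For $m=0$ both sides are empty. Assume the claim for $m-1$, where the interval is $\{e_j(m)+1,\dots,e_j(m)+m-1\}$. If $c_j^m$ comes from $E_j$, then $e_j(m+1)=e_j(m)-1$, and $\sigma_j(m)$ extends the interval by one on the left. Otherwise $e_j(m+1)=e_j(m)$, and $\sigma_j(m)$ extends it by one on the right. This proves \eqref{eq:interval}, and the case $m=k$ shows that $\sigma_j$ is a permutation.

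Let $l=\sigma_j(m)$. Exactly $k-m$ bids of $O_j$ rank above $c_j^m$. Of these, $e_j(m+1)$ come from $E_j\subseteq d_i$. As $O_i\subseteq O_j$, at most $k-m-e_j(m+1)\le k-l$ bids of $O_i$ rank above $c_j^m$. Hence $c_i^l\preceq c_j^m$.

For (b), note that $e_j(q_j+1)$ is the number of bids of $T$ made in $E_j$. This equals $n_i$ plus the sum of $q_{j'}$ over the children $j'$ that precede $j$. So the intervals \eqref{eq:interval} for $m=q_j$ follow one another and cover $\{n_i+1,\dots,q_i\}$.
\end{proof}

It remains to set the resale prices. Let $F_i$ consist of $O_i$ and the highest bid of each block of $i$. Let $f_i$ be the $(k+1)$-th highest bid of $F_i$, and define the \emph{threshold}
\[
t_i^l=\max(c_i^l,f_i),
\]
with the maximum taken in the order $\succ$. For a child $j$ of $i$, let $g_j$ be the $k$-th highest bid of $F_i$ after the highest bid of $d_j$ is removed. What remains of $F_i$ is a subset of $O_j$, so
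\begin{equation}\label{eq:fg}
f_i\preceq g_j\preceq c_j^1 .
\end{equation}

\begin{defn}[\textbf{Slot Routing Mechanism} (SRM)]
All slots of a head are \emph{open}. For a child $j$ of a buyer $i$ and $l=\sigma_j(m)$, slot $(j,m)$ is \emph{closed} if $(i,l)$ is closed, or if
\begin{equation}\label{eq:close}
l\le D_i\quad\text{and}\quad i\succ\max(c_i^l,g_j).
\end{equation}
Otherwise it is open. For every open slot $(i,l)$ with $l\le D_i$:
\begin{itemize}
\item if $i\succ t_i^l$, buyer $i$ receives one unit and pays $c_i^l$;
\item otherwise she receives the reward $t_i^l-c_i^l$.
\end{itemize}
There are no other allocations or payments.
\end{defn}

In words, the holder of an open slot buys a unit at its price, and then keeps it or resells it at the threshold. Condition \eqref{eq:close} tests whether the parent keeps the unit. It uses $g_j$ in place of $f_i$, so that the test does not involve the bids of $d_j$.

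As an example, take $k=2$ and unit demand, and number each buyer by her valuation. The seller invites $1$, $2$ and $3$. Buyer $2$ invites $4$, $7$ and $9$, and buyer $4$ invites $10$. The blocks of buyer $2$ are ordered as $\{4,10\},\{7\},\{9\}$. She has $c_2^1=1$ and $t_2^1=7$, so her reward is $6$. Buyers $9$ and $10$ win and pay $7$ each. The revenue is $8$, whereas $\Rev^{br}=\Rev^{\mathit{eff}}=4$, $\Rev^{loc}=2$ and $\Rev^{vcg}=-4$. If buyer $2$ instead has valuation $8$, she keeps a unit at price $1$. Then $\sigma_4(1)=\sigma_{10}(1)=1$ and $\sigma_9(1)=2$. The first slot of buyer $10$ is closed, and buyer $9$ buys the other unit at price $8$.

To analyze SRM, call a slot $(i,l)$ \emph{funded} if $l\le q_i$, and \emph{claimed} if $l\le D_i$ and $i\succ t_i^l$. A slot delivers a unit exactly when it is open and claimed.

\begin{lemma}\label{lem:claimed}
(a) If $l\le n_i$, then $(i,l)$ is claimed.

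(b) If $(i,l)$ is claimed or $t_i^l\succ c_i^l$, then $(i,l)$ is funded.

(c) Let $(j,m)$ be a funded slot of a child of buyer $i$, and let $l=\sigma_j(m)$. Then $t_i^l\preceq c_j^m$. Moreover, $(j,m)$ is open if and only if $(i,l)$ is open and not claimed.
\end{lemma}
\begin{proof}
(a) The bid $i^l$ is in $T$. The bid $c_i^l$ is losing by \eqref{eq:quota}, and $f_i$ is losing because $k$ bids rank above it. So $i\succ t_i^l$.

(b) If the slot is claimed, $i$ has at least $l$ bids above $c_i^l$. If $f_i\succ c_i^l$, then $F_i$ has at least $k+1$ bids above $c_i^l$, and only $k-l$ of them are in $O_i$. In both cases \eqref{eq:quota} gives $l\le q_i$.

(c) The inequality follows from Lemma~\ref{lem:slots}(a) and \eqref{eq:fg}. For the rest it suffices to show that, when $l\le D_i$, the conditions $i\succ f_i$ and $i\succ g_j$ are equivalent. By Lemma~\ref{lem:slots}(b) we have $l>n_i$, so $i^l\notin T$. The highest bid of $d_j$ is in $T$ and therefore ranks above $i$. Now $i\succ f_i$ says that at most $k$ bids of $F_i$ rank above $i$. Equivalently, at most $k-1$ do so after the highest bid of $d_j$ is removed, which says that $i\succ g_j$.
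\end{proof}

We can now follow each unit through the tree. Start at a funded slot of a head. From a funded slot $(i,l)$ with $l>n_i$, move to the unique funded slot $(j,m)$ of a child with $\sigma_j(m)=l$. Stop at a slot $(i,l)$ with $l\le n_i$. We call this sequence a \emph{route}. By Lemma~\ref{lem:slots}(b), the routes partition the funded slots, and their last slots correspond one-to-one to the bids of $T$.

By Lemma~\ref{lem:claimed}(a) and (c), every route contains a claimed slot, and its open slots are those up to and including the first claimed one. We call the holder of that slot the \emph{winner} of the route. By Lemma~\ref{lem:claimed}(b), slots outside the routes involve neither units nor money.

\begin{theorem}\label{thm:ic}
For every $k$, every network and all public demand sizes, SRM is non-wasteful, individually rational and incentive compatible, and it runs in polynomial time.
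\end{theorem}
\begin{proof}
Each route delivers exactly one unit. So SRM allocates $|T|=\min(k,\sum_{i\in P}D_i)$ units, at most $D_i$ to buyer $i$. The dominator tree and, by Lemma~\ref{lem:order}, the block orders take polynomial time, and the remaining steps only compare and count bids.

If a buyer $z$ reports her true valuation, her utility is
\begin{equation}\label{eq:utility}
\sum_{l\le D_z,\ (z,l)\text{ open}}\bigl(\max(v_z,t_z^l)-c_z^l\bigr).
\end{equation}
Each term is nonnegative. This proves IR, and shows that $null$ is not a profitable deviation.

Fix the actions of the others, and compare the truthful action of $z$ with a deviation $(v_z',r_z')$. By Lemma~\ref{lem:tree}(b), the tree path from $s$ to $z$ is unchanged, and so is $O_j$ for each buyer $j$ on it. Hence all slot prices on the path are unchanged. By Lemma~\ref{lem:order}, all slot maps on the path are unchanged as well.

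Let $i$ and $j$ be consecutive buyers on the path. The union of the blocks of $i$ other than $d_j$ is unchanged by Lemma~\ref{lem:tree}(b), and it does not contain $z$. By Lemma~\ref{lem:tree}(c), these blocks can only merge. Their new highest bids thus form a subset of the old ones, and $g_j$ cannot rise. So \eqref{eq:close} holds after the deviation whenever it held before. By induction down the path, every slot of $z$ that is open after the deviation is also open under the truthful action.

Next, $F_z$ contains no bid of $z$. By Lemma~\ref{lem:tree}(b) and (c), the highest bids of distinct new blocks of $z$ come from distinct old blocks. Hence $f_z$ cannot rise, and neither can any $t_z^l$.

After the deviation, an open slot $(z,l)$ with $l\le D_z$ gives $z$ either $v_z-c_z^l$ or the new threshold minus $c_z^l$. Both are at most the corresponding term of \eqref{eq:utility} for the truthful action. The other terms of \eqref{eq:utility} are nonnegative, so the deviation gains nothing.
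\end{proof}

\begin{theorem}\label{thm:rev}
With public demand sizes, at every profile,
\[
\Rev^{srm}\ge\Rev^{br}\ge\max(\Rev^{vcg},\Rev^{loc},0)
\qquad\text{and}\qquad
\Rev^{srm}\ge\Rev^{\mathit{eff}} .
\]
In particular, SRM is weakly budget balanced and earns at least as much as every efficient, IR and IC mechanism.
\end{theorem}
\begin{proof}
Consider the route that starts at $(b,l)$. Let $\pi_0=c_b^l,\pi_1,\dots,\pi_r$ be the prices of its open slots. The winner pays $\pi_r$. By Lemma~\ref{lem:claimed}(c) the prices do not decrease, and the reward at position $u<r$, if there is one, is at most $\pi_{u+1}-\pi_u$. The route therefore brings the seller at least $\pi_0$. Summing over the routes gives $\Rev^{srm}\ge\Rev^{br}$, and Proposition~\ref{prop:br} gives the rest of the first chain.

For the last inequality, let $S$ be the set of bids $i^l$ for which slot $(i,l)$ delivers a unit. Then $|S|=|T|$. Since $O_i$ and $F_i$ contain no bid of $i$, we have $c_i^l\preceq t_i^l\preceq\theta_i^l$. So the payment at a slot $(i,l)$ with $l\le D_i$ is $c_i^l$ if $i^l\in S$. Otherwise it is at least $c_i^l-\theta_i^l$, whether the slot is open or closed. It follows that
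\[
\Rev^{srm}-\Rev^{\mathit{eff}}\ \ge\sum_{i^l\in S\setminus T}\theta_i^l-\sum_{i^l\in T\setminus S}\theta_i^l .
\]
The bid $\theta_i^l$ is losing exactly when $l\le n_i$, that is, when $i^l\in T$. Every term of the first sum is therefore at least every term of the second, and the sums have equally many terms. Proposition~\ref{prop:eff} completes the proof.
\end{proof}

The allocation of SRM also keeps the properties of IDM.

\begin{theorem}\label{thm:welfare}
With public demand sizes, the following hold at every profile.

(a) The units sold can be matched to the bids of $T$ so that each unit goes to the maker of its bid or to one of her critical nodes.

(b) The reported welfare of SRM is at least the optimal welfare among the heads, and hence among the seller's participating neighbors.

(c) If $k=1$ and the reported valuations are distinct, SRM has the allocation and payments of IDM.
\end{theorem}
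\begin{proof}
(a) Match the unit of each route to the bid at which the route ends.

(b) Consider the route from $(b,l)$. Prices do not decrease along it, so its winner bids at least $c_b^l$. If $l\le D_b$, the winner also bids at least $v_b'$. Indeed, either $b$ wins, or $b\prec t_b^l$ and all later prices are at least $t_b^l$.

Fix $\rho\ge0$ and consider the bids $b^l$ of heads with $v_b'>\rho$. Let $H$ contain those with $l\le q_b$, and let $Z$ contain the others. All bids of $Z$ are losing. We show that at least $\min(k,|H|+|Z|)$ routes have a winner who bids above $\rho$. Integrating over $\rho$ then proves (b).

If all routes have such a winner, the claim follows from non-wastefulness. Otherwise, let the winner of the route from $(a,l^*)$ bid at most $\rho$. If $v_a'>\rho$, then $D_a<l^*\le q_a$. So in any case $a$ has no bid in $Z$, and each of her bids $a^l\in H$ has $l<l^*$. Thus $Z$ consists of losing bids of $O_a$, and $c_a^l>\rho$ for every funded slot $(a,l)$ with $l>q_a-|Z|$. This forces $l^*\le q_a-|Z|$. We obtain $|Z|$ routes from slots $(a,l)$ with $l>l^*$ whose winners bid above $\rho$. The routes from the slots $(b,l)$ with $b^l\in H$ are $|H|$ further ones.

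(c) There is one route, and it runs through the critical nodes of the highest bidder. Write $v^*_{-d_i}$ for the highest reported valuation outside $d_i$, which is the value of $c_i^1$. Let $j$ follow $i$ on the route. The highest bid of $F_i$ comes from $d_j$, so $t_i^1=f_i$ is the highest bid outside $d_j$ other than that of $i$. Hence $i$ claims her slot exactly when $v_i'=v^*_{-d_j}$. The first such buyer wins, and the highest bidder wins if there is none. The winner $w$ pays $v^*_{-d_w}$, and each earlier buyer $i$ receives $v^*_{-d_j}-v^*_{-d_i}$. This is the definition of IDM \cite{li17}.
\end{proof}

\section{Private Demand Sizes}\label{sec:private}
Liu et al.\ \cite{liu} observed that, in DNA-MU, a buyer who may ask for two units can imitate a buyer who has an extra neighbor. We show that private demand sizes obstruct every mechanism that aims at $\Rev^{br}$. In this section buyers also report $D_i$. Mechanisms may be randomized, with IR, IC and revenue understood in expectation. We assume that allocations and payments are measurable functions of the reports.

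Call a unit \emph{useful} if it lies within its recipient's demand size. The following lemma is a consequence of Myerson's theory of optimal auctions \cite{myerson}.

\begin{lemma}\label{lem:rigid}
Consider an IR and IC mechanism, and fix all invitations and demand sizes. Let $I\subseteq J$ be sets of participants such that $I$ has total demand at least $\kappa\ge1$ after any one member is removed. Fix the valuations outside $I$, with those in $J\setminus I$ at most $\lambda$, where $\lambda\ge0$. Suppose that for almost every $v_I\in(\lambda,\infty)^I$, the set $J$ receives at most $\kappa$ units and pays at least the revenue of the ordinary $\kappa$-unit VCG auction among $J$. Then for almost every such $v_I$, each member of $J$ has the same expected payment and expected number of useful units as in that auction.
\end{lemma}
\begin{proof}
Take $L>\lambda$ and $0<\varepsilon<L-\lambda$. For $i\in I$, let the differences $v_i-L$ be independent and exponential with mean $\varepsilon$. Write $x_i$ for the expected number of useful units and $U_i$ for the utility. By the envelope formula and integration by parts, the expected payment of $J$ is
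\[
\mathbb E\Bigl[\sum_{i\in I}(v_i-\varepsilon)x_i+\sum_{j\in J\setminus I}v_jx_j\Bigr]
-\sum_{i\in I}\mathbb E\,U_i(L,v_{-i})-\sum_{j\in J\setminus I}\mathbb E\,U_j .
\]
Since $v_i-\varepsilon>\lambda$, the VCG allocation is almost surely the unique maximizer of the bracket subject to $0\le x_i\le D_i$ and $\sum_{i\in J}x_i\le\kappa$. The subtracted terms are nonnegative by IR. For VCG they vanish, because neither a member of $J\setminus I$ nor a member of $I$ with valuation $L$ wins anything.

The hypothesis therefore forces the VCG allocation almost everywhere, and it forces the subtracted terms to vanish. The envelope formula then gives the VCG payments almost everywhere on $(L,\infty)^I$. Let $L$ decrease to $\lambda$ along a sequence.
\end{proof}

\begin{theorem}\label{thm:private}
Let $k=2$, and let demand sizes in $\{1,2\}$ be private. No measurable IR and IC mechanism, even a randomized one, earns at least $\Rev^{br}$ at every profile.
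\end{theorem}
\begin{proof}
Suppose such a mechanism exists. By IC, a buyer's utility is continuous in her valuation. We also use the following fact, with the other buyers' actions fixed.

\smallskip\noindent
$(*)$ \emph{If a buyer of size one has utility $0$ at valuation $\alpha$, and at least $\beta-\alpha$ at valuation $\beta>\alpha$, then at $\beta$ she surely receives a unit and pays $\alpha$ in expectation.}

\smallskip\noindent
Indeed, IC gives $0\ge U(\beta)-(\beta-\alpha)x(\beta)$, which forces $x(\beta)=1$ and $U(\beta)=\beta-\alpha$.

Let the seller know buyers $1$, $2$ and $3$, and let buyer $2$ know buyer $4$. Buyers $1$ and $2$ have size one, and $v_1>0$ is the smallest valuation. By Fubini's theorem, each conclusion below holds outside a null set of $(v_1,v_2,v_3,v_4)$.

\emph{Step 1. Buyer $3$ has size one, and buyer $4$ has either size.} If buyer $2$ invites nobody, $\Rev^{br}$ is the ordinary VCG revenue. Lemma~\ref{lem:rigid} with $I=J=\{1,2,3\}$, $\kappa=2$ and $\lambda=0$ gives her utility $v_2-v_1$. By IC she gets at least this much when she invites buyer $4$, as she does from now on.

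Replace $v_2$ by a rational $\lambda\in[0,v_1)$. While the other valuations exceed $\lambda$, her bid neither wins nor sets a price, so $\Rev^{br}$ is the ordinary VCG revenue of the four buyers. The lemma with $I=\{1,3,4\}$, $J=\{1,2,3,4\}$ and $\kappa=2$ shows that her utility is zero. By continuity it is zero at valuation $v_1$. By $(*)$, at $v_2$ she surely receives a unit and pays $v_1$.

\emph{Step 2. Buyer $3$ has size one, buyer $4$ has size two, and $v_3,v_4>v_2$.} Here $\Rev^{br}=v_1+\min(v_3,v_4)$. By Step 1, the set $J=\{1,3,4\}$ receives at most one unit and pays at least $\min(v_3,v_4)$. Apply the lemma with $I=\{3,4\}$, $\kappa=1$ and $\lambda=v_2$. When $v_4>v_3$, buyer $4$ surely receives one unit and pays $v_3$. A buyer $4$ of size one can make the same report, so her utility is at least $v_4-v_3$.

\emph{Step 3. Buyer $3$ has size two, and buyer $4$ has size one.} In ordinary VCG, any winner among buyers $2$ and $4$ pays $v_3$. This is also the price per unit of their branch, so $\Rev^{br}$ is again the ordinary VCG revenue. Apply the lemma with $I=\{2,3,4\}$, $J=\{1,2,3,4\}$, $\kappa=2$ and $\lambda=v_1$. When $v_2<v_3<v_4$, buyers $3$ and $4$ each surely receive one unit, and buyer $3$ pays $v_2$. At almost every valuation in $(v_1,v_2)$, buyer $3$ has utility zero.

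Now give buyer $3$ size one. By reporting size two she obtains $v_3-v_2$ at valuation $v_3$. At almost every valuation in $(v_1,v_2)$ her utility is zero, since otherwise the type of size two would imitate her. By continuity and $(*)$, at $v_3$ she surely receives a unit and pays $v_2$.

\emph{Step 4. All buyers have size one.} Choose $v_1<v_2<v_3<v_4$ outside the null sets. By Steps 1 and 3, buyers $2$ and $3$ take both units and pay $v_1+v_2$ together. Buyer $1$ pays at most zero by IR. Buyer $4$ receives no unit, so by Step 2 she is paid at least $v_4-v_3>0$. The revenue is therefore less than $v_1+v_2=\Rev^{br}$, a contradiction.
\end{proof}

\section{Conclusions and Future Work}
We extended IDM, with its incentive, revenue and welfare guarantees, to any number of identical units on any network, for buyers with one private value per unit and a public demand size. The mechanism follows each unit along its own route, and an order on the subtrees prevents buyers from redirecting these routes to their advantage. With private demand sizes, the revenue of VCG among branches cannot be guaranteed.

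Theorem~\ref{thm:private} concerns only that benchmark. It remains open whether weak budget balance and the smaller revenue $\Rev^{vcg}$ can be achieved together when demand sizes are private. It would also be interesting to know whether slots can be routed under a matroid constraint on the winners.

\end{document}
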